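# Best Constants and Critical Exponents in Bousquet's Laplace Transform Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousquet bounded the Laplace transform of a function $Z$ of independent variables, with first-order differences at most 1, in terms of the sum $V$ of these differences and a variance term $W$. Under his hypotheses (with $u=1$), we study the best constant $C$ in $\log\mathbb E e^{\lambda(Z-\mathbb EZ)}\le C\log\mathbb E e^{\alpha V+\beta W}$. We determine exactly when $C$ is finite. We compute it when $\alpha\ge\lambda$, and for every $\alpha$ when $W=0$. The matching examples are functions of one binomial variable. For $W=0$ and $\alpha=\lambda$, Bousquet's constant $\lambda$ improves to the root of $e^C+C=1+\lambda$, and no further. For $W=0$, the smallest possible $\alpha$ is equivalent to $9\lambda^2/32$ as $\lambda\to0$, whereas the usual entropy argument stops at $\lambda^2/2$.

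**Résumé.** *Sous les hypothèses de Bousquet (avec $u=1$), nous déterminons les exposants pour lesquels l'inégalité ci-dessus est vraie avec une constante finie. Nous calculons la meilleure constante lorsque $\alpha\ge\lambda$ ou $W=0$.*

## 1. Introduction

Let $X_1,\dots,X_n$ be independent variables in a Polish space, with laws $P_1,\dots,P_n$ and joint law $P$. Write $\mathbb E_n^k$ for integration over $X_k$ alone. Let $Z,V,W$ be integrable functions of $(X_1,\dots,X_n)$. We call this triple *admissible* if there are integrable $Z_k$, not depending on $X_k$, and square-integrable $Z_k'$ such that, almost surely,

$$Z_k'\le Z-Z_k\le1,\quad \mathbb E_n^k[Z_k']\ge0,\quad \sum_{k=1}^n(Z-Z_k)\le V,\quad \sum_{k=1}^n\mathbb E_n^k[(Z_k')^2]\le W.\tag{1}$$

These are the hypotheses of Theorem 2.2 of Bousquet [4] with $u=1$. When $W=0$, they reduce to $0\le Z-Z_k\le1$ and the bound by $V$. That theorem states that, for $\lambda,\theta>0$ with $\lambda\theta<2$,

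$$\log\mathbb E e^{\lambda(Z-\mathbb EZ)}\le\frac{\lambda}{1-\lambda\theta/2}\Big(\log\mathbb E e^{\lambda V}+\frac\theta2\log\mathbb E e^{\lambda W/\theta}\Big).\tag{2}$$

We ask how far the prefactor, the exponents and the range of $\lambda$ can be improved. For $\alpha,\beta,\lambda>0$, let $C(\alpha,\beta,\lambda)$ be the least constant such that

$$\log\mathbb E e^{\lambda(Z-\mathbb EZ)}\le C(\alpha,\beta,\lambda)\,\log\mathbb E e^{\alpha V+\beta W}\tag{3}$$

for all $n$, all $P$ and all admissible triples. It is infinite if no constant works. We allow $\beta=\infty$, meaning that only triples with $W=0$ are considered and the term $\beta W$ is dropped. For constant $W$, (2) has the form (3). In general, Hölder's inequality splits the right side of (3) into two transforms, with larger exponents.

The closest earlier results rest on the entropy method. Bobkov and Götze [1] proved an inequality of this type for the squared gradient under a logarithmic Sobolev inequality. For Gaussian measure, their argument reaches the critical exponent. The exponential Efron–Stein inequality of Boucheron, Lugosi and Massart [2] gives $C(\alpha,\infty,\lambda)<\infty$ for $\alpha>\lambda^2$. Lemmas 3.1 and 3.2 of [4] extend this to $\alpha>e^{-\lambda}-1+\lambda$. Later refinements for self-bounding functions [3, 5] assume an almost sure bound on $V$ in terms of $Z$. We know of no earlier determination of the best constant or the critical exponent in (3).

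As in [4], put $h(x)=(1+x)\log(1+x)-x$ and $\psi(x)=e^{-x}-1+x$.

## 2. Main Results

Set $\gamma=\beta/\alpha$ and, for $p\ge0$,

$$b(p)=\min(1,2\gamma p),\qquad s(p)=p\,b(p)-\frac{b(p)^2}{4\gamma}.$$

When $\beta=\infty$, read $b=1$, $1/\gamma=0$ and $s(p)=p$. In all cases $s'=b$. For $c,r\ge0$, let $p_c(r)$ be the unique solution $p\ge0$ of

$$\alpha\,(pr+s(p))=c+h(r).\tag{4}$$

Define

$$F_c(r)=\int_0^r\min(1,p_c(v))\,dv,\qquad J_c=\int_0^\infty(1-p_c(v))_+\,dv.$$

Our first result is a lower bound, which is exact in particular at the exponent $\alpha=\lambda$ used in (2).

**THEOREM 2.1.** – *For all $\alpha,\lambda>0$ and $\beta\in(0,\infty]$,*

$$C(\alpha,\beta,\lambda)\ \ge\ C_*:=\sup_{c>0,\ r>0}\frac{\lambda F_c(r)-h(r)}{c}.$$

*Equality holds if $\alpha\ge\lambda$ or $\beta=\infty$.*

The second result identifies all the exponents for which (3) is possible.

**THEOREM 2.2.** – *For $\beta<\infty$, the constant $C(\alpha,\beta,\lambda)$ is finite if and only if $\psi(-\lambda)<\lambda J_0$. For $\beta=\infty$, it is finite if and only if $\psi(-\lambda)\le\lambda J_0$.*

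*If $\psi(-\lambda)>\lambda J_0$, there is a sequence of admissible triples, with $V,W\ge0$, along which*

$$\mathbb E e^{\alpha V+\beta W}\to1\qquad\text{and}\qquad\mathbb E e^{\lambda(Z-\mathbb EZ)}\to\infty.$$

Along this sequence $\mathbb Ee^{\alpha V}$ and $\mathbb Ee^{\beta W}$ both tend to 1. The obstruction therefore also applies to bounds with two separate transforms. The last result lists explicit consequences.

**THEOREM 2.3.** – *Let $\lambda,\theta>0$ be arbitrary.*

*(a) Every admissible triple satisfies*

$$\log\mathbb E e^{\lambda(Z-\mathbb EZ)}\le\max\Big\{\log(1+\lambda),\ 2\log\Big(1+\frac{\lambda\theta}4\Big)\Big\}\,\log\mathbb E e^{\lambda V+\lambda W/\theta}.$$

*(b) Inequality (2) holds without the restriction $\lambda\theta<2$ if its prefactor is replaced by a suitable finite function of $(\lambda,\theta)$.*

*(c) $C(\lambda,\infty,\lambda)$ is the positive root of $e^C+C=1+\lambda$.*

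*(d) $C(\alpha,\infty,\lambda)$ is finite if and only if $\alpha\ge\psi(\tau)$, where $\tau>0$ is determined by*

$$\frac{\psi(-\tau)}{\psi(\tau)}=\frac{e^\lambda-1}{\lambda}.$$

*One has $\tau<\lambda$, and $\psi(\tau)\sim9\lambda^2/32$ as $\lambda\to0$.*

For constant $W$, the best prefactor in (2) is $\lambda$, obtained as $\theta\to0$. Part (a) with $\theta=2$ lowers it to $2\log(1+\lambda/2)$. By (c), logarithmic growth is necessary even when $W=0$. By (d), the threshold $\psi(\lambda)$ of the entropy argument is never the critical one.

We do not know whether $C=C_*$ whenever $\alpha<\lambda$ and $\beta<\infty$. Nor do we determine the best prefactor in (b).

## 3. Sketch of the proofs

The examples are essentially $Z=\mu F_c((N/\mu-1)_+)$, with $N$ binomial of large mean $\mu$. Equation (4) gives $Z$ the largest slope for which no value of $N$ contributes much more than $e^{\mu c}$ to $\mathbb Ee^{\alpha V+\beta W}$.

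For the upper bounds, we transport the measure proportional to $e^{\lambda Z}P$ back to $P$. Coupling successive conditional laws is Marton's method [6]. See Samson [8] for its infimum-convolution counterpart and applications to empirical processes. Following a path of measures while tracking entropy is in the spirit of Otto and Villani [7]. Here we use two kinds of moves and optimize the division of work between them.

Fix a coordinate and write $\langle f\rangle=\int f\,dP_k$. A *profile* is a bounded function $x\ge-1$ with $\langle x\rangle=0$. It represents the law $(1+x)P_k$.

- A *jump* takes $x$ to $x-w+\langle w\rangle\kappa$, where $0\le w\le1+x$ and $\kappa$ is a probability density. We require $\kappa=1$ unless $\beta=\infty$. Its cost is $\langle w\rangle$.
- A *flow of duration $T$* is a path of profiles $(x_t)_{0\le t\le T}$, pointwise absolutely continuous in $t$, such that $y_t:=-x_t-\dot x_t\le1$. Its cost is $\int_0^T\langle h(x_t)/\alpha+y_t^2/(4\gamma)\rangle\,dt$.

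**LEMMA 3.1.** – *Suppose that, whatever $P_k$ is, every profile with $-1<x\le e^\lambda-1$ can be taken to 0 by a jump, a flow of duration $T$ and another jump, at total cost at most $\langle h(x)\rangle/\lambda$. Suppose that the moves depend measurably on $x$ and that the profiles visited are uniformly bounded. Then $C(\alpha,\beta,\lambda)\le\lambda T/\alpha$.*

The moves below are given by formulas for which these two regularity conditions are immediate. The next lemma selects the part of a profile to be removed by a jump.

**LEMMA 3.2.** – *Given $A>0$, every profile can be written as $x=Ay+w-\langle w\rangle$, with*

$$\langle y\rangle=0,\quad -1/A\le y\le1,\quad 0\le w\le1+x,\quad \langle w\rangle\le1,\quad yw=w.$$

*Moreover, $w=0$ if $x\le A$.*

When $\alpha\ge\lambda$, we flow first and jump afterwards. To reach the critical exponent, we jump first and flow afterwards. When $\beta=\infty$, the free choice of $\kappa$ lets us treat each value of $x$ separately.

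## References

[1] S. Bobkov and F. Götze, *Exponential integrability and transportation cost related to logarithmic Sobolev inequalities*, J. Funct. Anal. **163** (1999), 1–28.

[2] S. Boucheron, G. Lugosi and P. Massart, *Concentration inequalities using the entropy method*, Ann. Probab. **31** (2003), 1583–1614.

[3] S. Boucheron, G. Lugosi and P. Massart, *On concentration of self-bounding functions*, Electron. J. Probab. **14** (2009), 1884–1899.

[4] O. Bousquet, *A Bennett concentration inequality and its application to suprema of empirical processes*, C. R. Acad. Sci. Paris, Ser. I **334** (2002), 495–500.

[5] G. Crowley and I. Esnaola, *Symmetry of concentration and scaling for self-bounding functions*, arXiv:2509.22375 (2025).

[6] K. Marton, *A measure concentration inequality for contracting Markov chains*, Geom. Funct. Anal. **6** (1996), 556–571.

[7] F. Otto and C. Villani, *Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality*, J. Funct. Anal. **173** (2000), 361–400.

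[8] P.-M. Samson, *Infimum-convolution description of concentration properties of product probability measures, with applications*, Ann. Inst. H. Poincaré Probab. Statist. **43** (2007), 321–338.

## Appendix: Detailed Proofs

Write $L=\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}$ and $K=\log\mathbb Ee^{\alpha V+\beta W}$. Since $\mathbb EV\ge0$ and $W\ge0$, we have $K\ge0$. In the upper bounds we may assume $K<\infty$.

### Elementary facts

Put $j(x)=x-\log(1+x)\ge0$. The Legendre transforms of $h$ and $j$ are $\psi(-t)$ and $j(-t)$, the latter for $t<1$. Both are nondecreasing after division by $t^2$. Hence, for $x>-1$, $y\le1$, $t\ge0$ and $0\le\zeta<1$,

$$\psi(-ty)\le y^2\psi(-t),\qquad h(x)\ge txy-\psi(-t)y^2,\qquad j(x)\ge\zeta xy-j(-\zeta)y^2.\tag{5}$$

Let $\eta(r)=rh'(r)/h(r)$, with $\eta(0)=2$. If $t=\log(1+r)$, then $1/\eta(r)=(1-e^{-t})^{-1}-t^{-1}$. This is the mean of the law on $[0,1]$ with density proportional to $e^{tv}$. So $\eta$ is strictly decreasing. Since $\log(h(r)/h(\sigma r))=\int_\sigma^1\eta(vr)\,dv/v$, we get, for $0\le\sigma\le1$,

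$$r\mapsto h(\sigma r)/h(r)\ \text{ is nondecreasing on }[-1,\infty),\text{ with value }\sigma^2\text{ at }0.\tag{6}$$

For a scalar path $r_t\ge0$ with $\dot r_t=-r_t-b_t$ on $[0,T]$, put

$$S=\int_0^T\Big(\frac{h(r_t)}\alpha+\frac{b_t^2}{4\gamma}\Big)dt.$$

Suppose that $b_t=b(p_c(r_t))$ and $p_c(r_t)\le1$ throughout. By (4), $p_c(r_t)(r_t+b_t)=(c+h(r_t))/\alpha+b_t^2/(4\gamma)$. Integrating gives

$$F_c(r_0)-F_c(r_T)=S+cT/\alpha.\tag{7}$$

### Proof of Lemma 3.1

Call a random vector $Y$ a *chain* if it is adapted to a filtration $(\mathcal G_k)$ and, given $\mathcal G_{k-1}$, the variable $Y_k$ has law $(1+x_k)P_k$. The $x_k$ are uniformly bounded random profiles.

The law of a chain is at most a constant multiple of $P$, so (1) holds almost surely at $Y$. This law is $P$ if the profiles vanish. By the chain rule and Jensen's inequality, its relative entropy with respect to $P$ is at most $\sum_k\mathbb E\langle h(x_k)\rangle$. Entropy duality gives

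$$\mathbb E(\alpha V+\beta W)(Y)\le K+\sum_k\mathbb E\langle h(x_k)\rangle.\tag{8}$$

*The initial chain.* By (1), $Z\le\mathbb E_n^kZ+1$. Thus $Z\le\mathbb EZ+n$ and $e^{\lambda Z}\le e^\lambda\mathbb E_n^ke^{\lambda Z}$. A vector $Y$ with law proportional to $e^{\lambda Z}P$ is therefore a chain for its natural filtration, with $-1<x_k\le e^\lambda-1$. By the chain rule,

$$L=\lambda(\mathbb EZ(Y)-\mathbb EZ)-H,\qquad H=\sum_k\mathbb E\langle h(x_k)\rangle.\tag{9}$$

We now perform on each $x_k$ the prescribed moves, which are $\mathcal G_{k-1}$-measurable. We use independent auxiliary randomness for each coordinate. That used for coordinate $k$ is added to $\mathcal G_k,\dots,\mathcal G_n$. At each stage, $Y$ and $x_k$ denote the current chain and its profiles.

*Jumps.* With probability $w_k(Y_k)/(1+x_k(Y_k))$, replace $Y_k$ by a fresh sample from $\kappa_kP_k$. Do this one coordinate at a time. Every intermediate vector is a chain, and the last one has the required profiles.

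Before a replacement, $Z\le Z_k+1$. Afterwards, the conditional mean of $Z$ is at least $Z_k$. This follows from $\mathbb E_n^kZ\ge Z_k$ if $\kappa_k=1$, and from $Z\ge Z_k$ if $W=0$. Hence $\mathbb EZ(Y)$ decreases by at most $\sum_k\mathbb E\langle w_k\rangle$.

*Flows.* The definition of $y_t$ gives

$$1+x_{k,t}=e^{-t}(1+x_{k,0})+\int_0^te^{v-t}(1-y_{k,v})\,dv.\tag{10}$$

So $1-y_{k,t}$ is a probability density for almost every $t$, and $\int_0^T(1-y_{k,t})\,dt$ is uniformly bounded. Given $\mathcal G_n$, let $Y^t$ have independent coordinates with laws

$$\nu_{k,t}=e^{-t}\delta_{Y_k}+\Big(\int_0^te^{v-t}(1-y_{k,v})\,dv\Big)P_k.$$

By (10), $Y^t$ is a chain with profiles $x_{k,t}$. Since $\dot\nu_{k,t}=(1-y_{k,t})P_k-\nu_{k,t}$, the product rule gives

$$\mathbb EZ(Y^0)-\mathbb EZ(Y^T)=\int_0^T\sum_k\mathbb E\Big[(Z-Z_k)(Y^t)-\big\langle(1-y_{k,t})(Z-Z_k)\big\rangle\Big]dt.$$

In the last bracket, the coordinates other than $k$ are frozen at $Y^t$. Fubini's theorem applies because, after taking expectations and integrating in time, each measure involved is at most a constant multiple of $P$.

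By (1) and $y_{k,t}\le1$,

$$-\langle(1-y_{k,t})(Z-Z_k)\rangle\le\langle y_{k,t}Z_k'\rangle\le\gamma\langle(Z_k')^2\rangle+\frac{\langle y_{k,t}^2\rangle}{4\gamma}.$$

For $\beta=\infty$ we have $Z_k'=0$, and the right side is read as 0. By (8), the flow decreases $\mathbb EZ(Y)$ by at most $TK/\alpha$ plus the sum of its expected costs.

After the three moves, the law is $P$. The initial chain therefore satisfies $\mathbb EZ(Y)-\mathbb EZ\le TK/\alpha+H/\lambda$, and (9) gives $L\le\lambda TK/\alpha$. □

### Proof of Lemma 3.2

The function $m\mapsto\langle\min(x+m,A)\rangle$ is continuous and nondecreasing. It is nonpositive at 0 and nonnegative at 1. Let $m$ be its least zero in $[0,1]$. Take $y=\min(x+m,A)/A$ and $w=(x+m-A)_+$. Then $x+m=Ay+w$, so $m=\langle w\rangle$, and all the assertions follow. □

### Proof of Theorem 2.1

**Step 1: the examples.** Let $\varphi:\mathbb R\to[0,1]$ be continuous, with support in the interior of a compact interval $B\subset(0,\infty)$. Put $F(r)=\int_0^r\varphi$.

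For a large integer $\mu$, take $n=\mu^2$ independent Bernoulli variables of mean $1/\mu$. Set

$$N=\sum_kX_k,\qquad \xi=\frac N\mu-1,\qquad \xi_k=\xi-\frac{X_k}\mu,$$

$$d_k=\mu\big(F(\xi_k+1/\mu)-F(\xi_k)\big),\qquad f_k=\min\Big(d_k,\frac1{2\gamma}\Big).$$

The variables $\xi_k,d_k,f_k$ do not depend on $X_k$, and $0\le f_k\le d_k\le1$. Define

$$Z=\mu F(\xi),\qquad Z_k=\mu F(\xi_k)+\frac{f_k}\mu,\qquad Z_k'=f_k\Big(X_k-\frac1\mu\Big).$$

Then $Z-Z_k=X_kd_k-f_k/\mu$. So (1) holds with $V=(\sum_k(Z-Z_k))_+$ and $W=\mu^{-1}\sum_kf_k^2$. Note that $W=0$ if $\beta=\infty$.

For large $\mu$, we have $V=W=0$ unless $\xi\in B$. On $\{\xi\in B\}$, put $p=\varphi(\xi)$ and $f=\min(p,1/(2\gamma))$. Uniform continuity of $\varphi$ gives, uniformly,

$$V=\mu\big((1+\xi)p-f+o(1)\big),\qquad W=\mu\big(f^2+o(1)\big).$$

For finite $\gamma$ we have $p-f+\gamma f^2=s(p)$. Thus, for every $\beta\in(0,\infty]$,

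$$\alpha V+\beta W=\alpha\mu\big(\xi p+s(p)+o(1)\big).$$

Chernoff's bound gives $\mathbb P[\xi=r]\le e^{-\mu h(r)}$ for $r\ge0$, and $\xi$ takes $O(\mu)$ values in $B$. Therefore

$$e^K\le1+e^{\mu(c'+o(1))},\qquad c'=\max_{r\in B}\big\{\alpha\big(r\varphi(r)+s(\varphi(r))\big)-h(r)\big\}.\tag{11}$$

For fixed $r>0$, Stirling's formula gives $\mathbb P[N=\lceil\mu(1+r)\rceil]=e^{-\mu(h(r)+o(1))}$. Also $\mathbb EZ\le\mathbb E|N-\mu|\le\sqrt\mu$. Hence

$$L\ge\mu\big(\lambda F(r)-h(r)+o(1)\big).\tag{12}$$

If $c>0$ and $\varphi\le p_c$ on $(0,\infty)$, then $c'\le c$. So (11) and (12) give $C\ge(\lambda F(r)-h(r))/c$. Letting $\varphi$ increase to $\min(1,p_c)$ on $(0,\infty)$ proves $C\ge C_*$.

**Step 2: a criterion when $\alpha\ge\lambda$.** Let $b_t\in(0,1]$ be continuous on $[0,T]$, with $T>0$. Let $\dot r_t=-r_t-b_t$ and $r_T\ge0$. Put $\ell_t=\log(1+r_t)$ and

$$D_0=h(r_0)-\lambda(S+r_T),\qquad D_1=\ell_0-\lambda e^{-T}-\frac\lambda\alpha\int_0^Te^{-t}\ell_t\,dt.$$

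We claim that

$$D_0\ge0,\quad D_1\ge0,\quad r_TD_1=0\qquad\Longrightarrow\qquad C\le\lambda T/\alpha.\tag{13}$$

Apply Lemma 3.2 with $A=r_0-e^Tr_T=\int_0^Te^tb_t\,dt>0$. Put $g=x-r_0y$ and

$$x_t=r_ty+e^{-t}g.$$

Then $x_0=x$ and $-x_t-\dot x_t=b_ty\le1$. Thus $x_t>-1$ by (10), and this path is a flow. It ends at $e^{-T}(w-\langle w\rangle)$, which a jump of cost $e^{-T}\langle w\rangle$ takes to 0.

To estimate the cost of the flow, consider

$$R_t=h(x_t)-h(r_t)y^2-e^{-t}\ell_t\,gy=h(x_t)-\ell_tx_ty+\psi(-\ell_t)y^2.$$

This is nonnegative by (5). With $\zeta_t=r_t/(1+r_t)$, differentiation gives

$$-\Big(\frac d{dt}+1\Big)h(x_t)=(1-b_ty)j(x_t)+b_tx_ty,$$

$$-\Big(\frac d{dt}+1\Big)h(r_t)=(1-b_t)j(r_t)+b_tr_t,\qquad -\dot\ell_t=b_t+(1-b_t)\zeta_t.$$

Use $e^{-t}g=x_t-r_ty$ and $j(r_t)=\zeta_tr_t-j(-\zeta_t)$ to obtain

$$-\dot R_t-R_t=(1-b_ty)j(x_t)-(1-b_t)\big(\zeta_tx_ty-j(-\zeta_t)y^2\big).$$

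The right side is nonnegative, by (5) and $1-b_ty\ge1-b_t\ge0$. Thus $R_t\le e^{-t}R_0$. Since $\lambda\le\alpha$, we get $(\lambda/\alpha)\int_0^TR_t\,dt\le R_0$.

Put $M=\langle y^2\rangle$ and $\delta=\langle gy\rangle=\langle w\rangle-e^Tr_TM$. Then

$$\langle h(x_t)\rangle=\langle R_t\rangle+h(r_t)M+e^{-t}\ell_t\delta,$$

and the jump costs $r_TM+e^{-T}\delta$. Consequently

$$\langle h(x)\rangle-\lambda\cdot(\text{total cost})\ge D_0M+D_1\delta.$$

Either $D_1=0$, or $r_T=0$ and $\delta=\langle w\rangle\ge0$. So the right side is nonnegative, and Lemma 3.1 proves (13).

**Step 3: the optimal path when $\alpha\ge\lambda$.** For $0<\rho<e^\lambda-1$, solve

$$\dot r=-r-b(q),\qquad\dot q=q-\frac{\log(1+r)}\alpha,\qquad r_0=\rho,\quad q_0=\frac{\log(1+\rho)}\lambda.\tag{14}$$

Let $T$ be the first time at which $r=0$ or $q=1$, and put $b_t=b(q_t)$.

We have $\dot q_0\ge0$ and $\ddot q=\dot q+(r+b(q))/(\alpha(1+r))$. So $\dot q_t>0$ on $(0,T]$. It follows that $\dot r\le-b(q_0)<0$ and $T\le\rho/b(q_0)$. Both stopping boundaries are crossed transversally, so $T$ and $D_0$ depend continuously on $\rho$.

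As $\rho\uparrow e^\lambda-1$, we have $T\to0$, because in the limiting solution $q$ starts at 1 and strictly increases. Hence $D_0\to h(e^\lambda-1)-\lambda(e^\lambda-1)=-\psi(-\lambda)<0$.

As $\rho\downarrow0$, the bound $\rho/b(q_0)$ on $T$ stays bounded and $q_T\le q_0e^T\to0$. Hence $r_T=0$ for small $\rho$.

Whenever $r_T=0$, integrating the derivative of $qr$ gives

$$\frac{\eta(\rho)h(\rho)}\lambda=q_0\rho=\int_0^T\Big(\frac{\eta(r_t)h(r_t)}\alpha+q_tb_t\Big)dt>\eta(\rho)S.$$

Here we used $q_tb_t\ge b_t^2/(2\gamma)$ and $\eta(\rho)<\eta(r_t)\le2$ for $t>0$. So $r_T=0$ implies $D_0>0$.

By continuity, $D_0=0$ for some $\rho$. For any such $\rho$ we have $r_T>0$, hence $q_T=1$. Integrating $(e^{-t}q_t)'=-e^{-t}\ell_t/\alpha$ gives $D_1=0$. By (13), $C\le\lambda T/\alpha$.

It remains to match this bound. By (14), the quantity $c=\alpha(q_tr_t+s(q_t))-h(r_t)$ is constant. It is positive because $\alpha q_0\rho\ge\rho h'(\rho)>h(\rho)$. Thus $q_t=p_c(r_t)$.

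The function $\alpha r-h(r)$ increases on $[0,r_T]$, since $\ell_T<\lambda\le\alpha$. Together with $p_c(r_T)=1$, this gives $p_c\ge1$ on that interval. By (7) and $D_0=0$,

$$\lambda F_c(\rho)=\lambda(r_T+S+cT/\alpha)=h(\rho)+c\lambda T/\alpha.$$

So $C_*\ge\lambda T/\alpha$, and $C=C_*=\lambda T/\alpha$.

**Step 4: the case $\beta=\infty$.** Here $p_c(v)=(c+h(v))/(\alpha(1+v))$. Assume $C_*<\infty$ and put $T=\alpha C_*/\lambda$. Taking $c$ large and $r$ small shows that $T>0$. The definition of $C_*$ gives

$$F_c(r)-cT/\alpha\le h(r)/\lambda$$

for all $c>0$, and for $c=0$ by passing to the limit.

Fix $r>0$. By strict convexity of $h$, the set $I_c=\{v\in[0,r]:p_c(v)\le1\}$ is an interval, and its logarithmic length $\int_{I_c}dv/(1+v)$ is continuous in $c$. This length is nonincreasing and vanishes for large $c$. Choose the least $c\ge0$ for which it is at most $T$. Either the length equals $T$, or $c=0$ and $\min I_c=0$.

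Define

$$a_t(r)=\big((1+\max I_c)e^{-t}-1\big)_+.$$

In both cases $a_0(r)=\max I_c$ and $a_T(r)=\min I_c$, and

$$r-a_0(r)+a_T(r)+\frac1\alpha\int_0^Th(a_t(r))\,dt=F_c(r)-\frac{cT}\alpha\le\frac{h(r)}\lambda.\tag{15}$$

The chosen $c$ is monotone in $r$, so $a_t(r)$ is measurable. Set $a_t(0)=0$.

Given a nonzero profile $x$, put $\kappa=x_-/\langle x_+\rangle$ and

$$x_t=a_t(x_+)-\sigma_tx_-,\qquad\sigma_t=\frac{\langle a_t(x_+)\rangle}{\langle x_+\rangle}\in[0,1].$$

The jump with $w=x_+-a_0(x_+)$ takes $x$ to $x_0$. The path $(x_t)$ is a flow, since $\dot a_t\ge-(1+a_t)$ and $\sigma_t$ is nonincreasing. The jump with $w=a_T(x_+)$ takes $x_T$ to 0.

By (15), the two jumps and the part of the flow on $\{x>0\}$ cost at most $\langle h(x_+)\rangle/\lambda$. By (6) and (15),

$$\int_0^T\Big(\frac{a_t(r)}r\Big)^2dt\le\int_0^T\frac{h(a_t(r))}{h(r)}\,dt\le\frac\alpha\lambda.$$

Now $\sigma_t$ is the mean of $a_t(x_+)/x_+$ under $x_+P_k/\langle x_+\rangle$. Jensen's inequality gives $\int_0^T\sigma_t^2\,dt\le\alpha/\lambda$. By (6) again, $h(-\sigma_tx_-)\le\sigma_t^2h(-x_-)$. So the part of the flow on $\{x<0\}$ costs at most $\langle h(-x_-)\rangle/\lambda$.

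Lemma 3.1 now gives $C\le C_*$. □

### Proof of Theorem 2.2

**Sufficiency.** For $0\le c<\alpha s(1)$, the set

$$\{r\ge0:p_c(r)<1\}=\{r\ge0:c+h(r)<\alpha(r+s(1))\}$$

is a bounded interval $[0,A)$, and $J_c=A-F_c(A)$.

If $\beta<\infty$ and $\psi(-\lambda)<\lambda J_0$, monotone convergence provides such a $c>0$ with $\psi(-\lambda)\le\lambda J_c$. If $\beta=\infty$ and $\psi(-\lambda)\le\lambda J_0$, take $c=0$.

In both cases $b(p_c(r))$ is continuous and positive on $[0,A]$. Separation of variables gives a solution of $\dot r=-r-b(p_c(r))$ going from $A$ to 0 in a finite time $T$. By (7),

$$\lambda S\le\lambda A-\psi(-\lambda).\tag{16}$$

Decompose $x$ by Lemma 3.2. Jump to $Ay$ at cost $\langle w\rangle$. Then follow the flow $x_t=r_ty$, for which $y_t=b_ty$.

Put $M=\langle h(Ay)\rangle/h(A)$. Since $Ay\le A$, (6) gives $\langle h(ry)\rangle\le Mh(r)$ for $0\le r\le A$. Letting $r\to0$ gives $\langle y^2\rangle\le M$. The total cost is therefore at most $\langle w\rangle+SM$. By (16) and Lemma 3.1, it suffices to prove

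$$\langle h(x)\rangle\ge\lambda\langle w\rangle+(\lambda A-\psi(-\lambda))M.\tag{17}$$

Let $\ell=\log(1+A)$, $t=\lambda-\ell$ and

$$d=(1+A)\psi(-t)=h(A)-\lambda A+\psi(-\lambda)\ge0.$$

If $\langle w\rangle=0$, then $\langle h(x)\rangle=h(A)M$ and (17) holds.

Otherwise $A<e^\lambda-1$ by Lemma 3.2, so $t>0$. The density $g=1+Ay=\min(1+x+\langle w\rangle,1+A)$ is bounded away from zero. Entropy duality gives

$$\langle h(x)\rangle\ge\langle(1+x)(\log g+ty)\rangle-\log\langle ge^{ty}\rangle.$$

We have $1+x=g+w-\langle w\rangle$, $yw=w$ and $\langle\log g\rangle\le0$. Therefore

$$\langle(1+x)\log g\rangle\ge h(A)M+\ell\langle w\rangle,\qquad\langle(1+x)y\rangle=\langle gy\rangle+\langle w\rangle.$$

By (5) and $g\le1+A$,

$$\log\langle ge^{ty}\rangle\le\langle g(e^{ty}-1)\rangle\le t\langle gy\rangle+dM.$$

Combining these estimates proves (17).

**Necessity.** Take $r=e^\lambda-1$. Since $F_c(r)\ge r-J_c$,

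$$\lambda F_c(r)-h(r)\ge\psi(-\lambda)-\lambda J_c.\tag{18}$$

Suppose that $\psi(-\lambda)>\lambda J_0$. In Step 1 above, choose $\varphi\le(1-\varepsilon)\min(1,p_0)$ on $(0,\infty)$, for some $\varepsilon>0$, so that $\lambda F(r)-h(r)>0$. This is possible by (18). Then $c'<0$ in (11), so $K\to0$, whereas $L\to\infty$ by (12).

It remains to treat $\beta<\infty$ and $\psi(-\lambda)=\lambda J_0$. By (18), $C_*\ge\lambda(J_0-J_c)/c$ for every $c>0$. Differentiating (4) in $c$ and applying Fatou's lemma gives

$$C_*\ge\frac\lambda\alpha\int_{\{p_0<1\}}\frac{dv}{v+b(p_0(v))}.$$

The integral diverges at 0, because $b(p_0(v))\le2\gamma h(v)/(\alpha v)\le\gamma v/\alpha$. Theorem 2.1 gives $C=\infty$. □

### Proof of Theorem 2.3

We use the identity

$$\int_0^Th(e^t-1)\,dt=h(e^T-1)-\psi(-T).\tag{19}$$

(a) Take $\alpha=\lambda$ and $\gamma=1/\theta$, and let $T$ be the stated maximum. In (13), choose $b_t=1$ and $r_t=e^{T-t}-1$. Then $r_T=0$ and $D_1=1-(1+\lambda)e^{-T}\ge0$. By (19),

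$$D_0=\psi(-T)-\frac{\lambda\theta T}4\ge T\Big(e^{T/2}-1-\frac{\lambda\theta}4\Big)\ge0.$$

Hence $C\le T$.

(b) For every $\beta$ we have $p_0(r)\le h(r)/(\alpha r)$. Since $h(r)/r<\log(1+r)$,

$$\int_0^\infty\Big(1-\frac{h(r)}{\lambda r}\Big)_+dr>\int_0^\infty\Big(1-\frac{\log(1+r)}\lambda\Big)_+dr=\frac{\psi(-\lambda)}\lambda.$$

So there is $t\in(0,1)$ such that the criterion of Theorem 2.2 holds for $\alpha=t\lambda$ and every $\beta$. Take $\beta=(1-t)\lambda/\theta$. Hölder's inequality gives

$$K\le t\log\mathbb Ee^{\lambda V}+(1-t)\log\mathbb Ee^{\lambda W/\theta}.$$

Both logarithms are nonnegative, and the claim follows.

(c) Let $e^T+T=1+\lambda$, so that $2T<\lambda$. For $\alpha=\lambda$ and $\beta=\infty$, the functions

$$r_t=e^{2T-t}-1,\qquad q_t=\frac{2T-t+e^t-1}\lambda$$

solve (14), with $q_T=1$ and $r_T>0$. By (19), $D_0=(e^T-1)(e^T-1+T-\lambda)=0$. Step 3 of the proof of Theorem 2.1 gives $C=T$.

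(d) Write $\alpha=\psi(T)$ with $T>0$. For $\beta=\infty$ we have $p_0(e^t-1)=\psi(t)/\psi(T)$. By (19),

$$J_0=\frac{\psi(-T)}{\psi(T)}-1.$$

By its definition, $J_0$ is strictly increasing in $\alpha$. By this formula, it takes every value in $(0,\infty)$. Theorem 2.2 therefore gives the stated threshold.

The inequality $\tau<\lambda$ is equivalent to $\psi(-\lambda)/\psi(\lambda)>(e^\lambda-1)/\lambda$. This reduces to $(e^\lambda-1)(1-e^{-\lambda})>\lambda^2$, which holds because $2\sinh(\lambda/2)>\lambda$.

Finally, $\psi(-\tau)/\psi(\tau)=1+2\tau/3+O(\tau^2)$ and $(e^\lambda-1)/\lambda=1+\lambda/2+O(\lambda^2)$. Hence $\tau\sim3\lambda/4$ and $\psi(\tau)\sim9\lambda^2/32$. □
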